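# A Short Proof of Per-Class Convergence under Class Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-class normalized gradient descent (PCNGD) counters class imbalance by moving along the sum of the unit gradients of two classes. Francazi, Baity-Jesi and Lucchi proved that it drives the gradient of each class down at a rate that does not involve the ratio of the gradient norms. We give a shorter proof. The two ends of a PCNGD step lie on a sphere whose radius is the learning rate, and on that sphere a smooth loss differs from a concave function by a constant. One tangent inequality then bounds the progress of the step, with no remainder to estimate. The resulting bound implies the original one with its constants, and its step-size term is optimal for every angle between the gradients.

## 1 Introduction

When one class supplies most of a training set, it also tends to supply most of the gradient. Gradient descent (GD) can then lower the total loss while raising the loss of the rare class. Francazi, Baity-Jesi and Lucchi (2023), henceforth FBL, call this the *minority initial drop*. They show that normalizing the gradient of each class removes it in full-batch training.

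Their main guarantee is Theorem 4.2, stated formally as Theorem D.1. After $N$ steps of PCNGD with learning rate $c/\sqrt N$, each of the two classes satisfies

$$
\min_{0\le t<N}\|\nabla f^{(l)}(x_t)\|\le\frac1{\omega\sqrt N}\left(\frac{D^{(l)}}c+2Lc\right). \tag{1}
$$

Here $L$ is the smoothness constant and $D^{(l)}$ is the initial excess loss of class $l$. The number $\omega>0$ is a lower bound on one plus the cosine between the two gradients.

The original proof treats a step as a first-order gain spoiled by a second-order error. The error is estimated separately and carried through the run. We start from a geometric observation instead: a step consists of two moves of equal length, one for each class, so its endpoints are equidistant from the corner between the moves. A quadratic centered at that corner takes the same value before and after the step, and it cancels.

The contributions are the following.

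- **A proof without a remainder term:** The bound (1) follows from one tangent inequality. No norm is expanded, and the length of the step is never computed or bounded.
- **A sharper conclusion:** The same lines replace the factor $2/\omega$ in the second term of (1) by $1$, which is optimal.
- **One argument for the variants:** FBL's alternate step size, randomized iterate and stochastic update need no separate descent analysis.

## 2 Related work

Anand et al. (1993) proposed following the bisector of the per-class gradients. The algorithm studied here and the bound (1) are due to FBL, whose proof is the only one of (1) that we know. The closest other work is Katrutsa et al. (2020). They study the bisector in multi-objective optimization and prove convergence to Pareto stationarity, without a rate. For two unit vectors, their Theorem 2.1 amounts to $\|u+v\|^2=2\langle u,u+v\rangle$. This identity is the algebraic counterpart of the equidistance used below.

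Later analyses address different statements. Liu et al. (2025) use the same direction with another step length. Hu et al. (2026) obtain rates for a broad family of aggregation rules, with the learning rate adapted to an alignment constant. Park et al. (2026) bound the gradient of the total loss for a federated momentum variant of per-class normalization.

It is classical that a smooth function becomes concave when a quadratic is subtracted, and that this property is equivalent to the descent lemma (see Bauschke et al., 2017; Tholeti and Kalyani, 2019). The descent lemma centers the quadratic at the current iterate. What we add is the choice of a different center.

## 3 Structure of the article

Sec. 4 contains the theorem and its complete proof. Sec. 5 applies the argument to mini-batches, and Sec. 6 compares it with the original proof. App. A derives the other full-batch variants and shows tightness. App. B concerns more than two classes, and App. C lists limitations. The proof of (1) uses none of the appendices.

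## 4 Convergence Guarantees with Full Batch

### 4.1 Setting

Let $f^{(0)},f^{(1)}:\mathbb R^m\to\mathbb R$ be the per-class losses. Each is assumed bounded below and $L$-smooth, meaning that its gradient is $L$-Lipschitz. FBL also assume that the losses themselves are Lipschitz, which is not needed. The iteration is

$$
x_{t+1}=x_t-\eta_t\big(u_t^{(0)}+u_t^{(1)}\big),\qquad u_t^{(l)}=\frac{\nabla f^{(l)}(x_t)}{\|\nabla f^{(l)}(x_t)\|}. \tag{PCNGD}
$$

As in FBL, the gradients are nonzero along the run, so that the update is defined. Put

$$
\omega_t=1+\langle u_t^{(0)},u_t^{(1)}\rangle\in[0,2],\qquad D^{(l)}=f^{(l)}(x_0)-\inf f^{(l)}.
$$

Our $N$ and $L$ are FBL's $\tilde T$ and $L_2$. Their $\omega_{\min}$ is the minimum of $\omega_t$ over a horizon containing the first $N$ steps, so it is an admissible value of $\omega$ below.

### 4.2 Per-Class Normalized Gradient Descent

Informally, the loss of a class falls at every step until its gradient norm reaches $L\eta$, and it cannot fall by more than $D^{(l)}$ in total.

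> **Theorem 1.** Let $N\ge1$, and suppose that $\eta_t=\eta>0$ and $\omega_t\ge\omega>0$ for $0\le t<N$. Then, for each $l\in\{0,1\}$,
> $$
> G:=\min_{0\le t<N}\|\nabla f^{(l)}(x_t)\|\le\frac{D^{(l)}}{N\eta\omega}+L\eta. \tag{2}
> $$
> In particular, (1) holds for $\eta=c/\sqrt N$ and every $c>0$.

*Proof.* Fix $t$ and write $f=f^{(l)}$, $u=u_t^{(l)}$, $v=u_t^{(1-l)}$. Let

$$
z=x_t-\eta u,\qquad h(x)=f(x)-\tfrac L2\|x-z\|^2 .
$$

The function $h$ is concave, since smoothness and Cauchy–Schwarz give $\langle\nabla h(a)-\nabla h(b),a-b\rangle\le0$ for all $a,b$. Its gradient at $x_t$ is $(\|\nabla f(x_t)\|-L\eta)\,u$. The points $x_t=z+\eta u$ and $x_{t+1}=z-\eta v$ are equidistant from $z$, so

$$
f(x_t)-f(x_{t+1})=h(x_t)-h(x_{t+1})\ge\langle\nabla h(x_t),\eta(u+v)\rangle=\eta\,\omega_t\big(\|\nabla f(x_t)\|-L\eta\big). \tag{3}
$$

If $G\le L\eta$, then (2) holds. Otherwise each of the $N$ steps lowers $f$ by at least $\eta\omega(G-L\eta)$. Hence $N\eta\omega(G-L\eta)\le D^{(l)}$, which is (2). Finally, (1) follows because $1\le2/\omega$. ∎

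Inequality (3) also says when a class is protected from the initial drop. Unless the gradients are exactly opposite, its loss strictly decreases whenever its gradient norm exceeds $L\eta$, whatever the angle. The threshold given by FBL's one-step estimate is $2L\eta/\omega_t$, which diverges as the gradients approach opposition.

## 5 Convergence Guarantees with Mini-Batches

The stochastic algorithm, PCNSGD, forms the unit vectors $u_t^{(l)}$ from nonzero mini-batch gradients $g_t^{(l)}$. We define $\omega_t$ from these unit vectors, which is how the angle enters FBL's proof of their Theorem D.5.

> **Theorem 2 (FBL, Theorems 5.1 and D.5).** Suppose that, for $0\le t<N$, we have $\omega_t\ge\omega>0$ almost surely and $\mathbb E\|\nabla f^{(l)}(x_t)-g_t^{(l)}\|^2\le\sigma_l^2$. Then, with $\eta=c/\sqrt N$,
> $$
> \min_{0\le t<N}\mathbb E\|\nabla f^{(l)}(x_t)\|\le\frac1{\omega\sqrt N}\left(\frac{\mathbb E D^{(l)}}c+2Lc\right)+\sigma_l\left(1+\frac2\omega\right).
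> $$

*Proof.* Define $f,u,v,z,h$ as before, and let $e_t=\nabla f(x_t)-g_t^{(l)}$. Now $\nabla h(x_t)=(\|g_t^{(l)}\|-L\eta)u+e_t$, so (3) becomes

$$
\frac{f(x_t)-f(x_{t+1})}\eta\ge\omega_t\big(\|g_t^{(l)}\|-L\eta\big)-2\|e_t\|\ge\omega\|\nabla f(x_t)\|-2L\eta-(2+\omega)\|e_t\|.
$$

The last step uses $\omega\le\omega_t\le2$ and the triangle inequality. Sum over $t$, take expectations using $\mathbb E\|e_t\|\le\sigma_l$, and divide by $N\omega$. ∎

## 6 Discussion

FBL's proof is already short and elementary, so it is worth saying exactly what has been removed. It has five steps:

1. Apply the descent lemma, which produces a quadratic remainder.
2. Split the remainder with $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, leaving an additive error $2L\eta^2$.
3. Solve for the gradient norm, and replace $1/\omega_t$ by its maximum.
4. Bound the smallest gradient norm by the average.
5. Telescope the losses and add up the errors.

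In the proof of Theorem 1, the tangent inequality replaces step 1. It is no deeper than the descent lemma, and the concavity behind it is verified within the proof. Step 2 disappears because the quadratic cancels. Since the right side of (3) is a product, the loss is monotone in the only case that needs an argument. Steps 3–5 thus reduce to the remark that $N$ drops of a given size must fit within $D^{(l)}$.

The proof also shows what normalization achieves: it gives the two moves the same length, which is why the quadratic cancels. One can recover (3) from the descent lemma by computing the remainder with the identity in Sec. 2 and then factoring. Centering at the corner makes that computation unnecessary.

## References

- R. Anand, K. G. Mehrotra, C. K. Mohan and S. Ranka. An improved algorithm for neural network classification of imbalanced training sets. *IEEE Transactions on Neural Networks* 4(6):962–969, 1993.
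- H. H. Bauschke, J. Bolte and M. Teboulle. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research* 42(2):330–348, 2017.
- E. Francazi, M. Baity-Jesi and A. Lucchi. A theoretical analysis of the learning dynamics under class imbalance. *ICML*, 2023. arXiv:2207.00391.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization* 23(4):2341–2368, 2013.
- Z. Hu, K. Ho and Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.
- H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
- A. Katrutsa, D. Merkulov, N. Tursynbek and I. Oseledets. Follow the bisector: a simple method for multi-objective optimization. arXiv:2007.06937, 2020.
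- Q. Liu, M. Chu and N. Thuerey. ConFIG: towards conflict-free training of physics informed neural networks. *ICLR*, 2025. arXiv:2408.11104.
- H. Park, D. Klabjan, M. W. Braun, X. Li and B. Ananthanarayanan. Class-grouped normalized momentum and faster hyperparameter exploration to tackle class imbalance in federated learning. *ICML*, 2026. arXiv:2607.01474.
- T. Tholeti and S. Kalyani. Concavifiability and convergence: necessary and sufficient conditions for gradient descent analysis. arXiv:1905.11620, 2019.

## Appendix A. Further convergence rates for PCNGD

We fix a class, drop its superscript, and keep the assumption $\omega_t\ge\omega>0$. Inequality (3) concerns a single step, so it holds with $\eta_t$ in place of $\eta$. Summing gives

$$
\sum_{t<N}\eta_t\omega_t\big(\|\nabla f(x_t)\|-L\eta_t\big)\le D. \tag{4}
$$

**Alternate step size.** Take $\eta_t=c/(\omega_t\sqrt N)$. Every weight $\eta_t\omega_t$ in (4) equals $c/\sqrt N$, so

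$$
\min_{t<N}\|\nabla f(x_t)\|\le\frac1{\sqrt N}\left(\frac Dc+\frac{Lc}\omega\right).
$$

This implies FBL's Theorem D.2, which has $2Lc/\omega^2$ in place of $Lc/\omega$.

**Randomized iterate.** Take $\eta_t=c/\sqrt N$, and let $\bar\omega$ be the mean of $\omega_0,\dots,\omega_{N-1}$. Following FBL and Ghadimi and Lan (2013), draw $R$ with $\Pr(R=t)=\omega_t/(N\bar\omega)$. Dividing (4) by $c\sqrt N\,\bar\omega$ gives

$$
\mathbb E\|\nabla f(x_R)\|\le\frac1{\sqrt N}\left(\frac D{c\bar\omega}+Lc\right).
$$

This implies their Theorem D.3, which has $2Lc/\bar\omega$ in place of $Lc$.

**Gradient-dominated functions.** Let $\Delta_t=f(x_t)-\inf f$. Suppose that $\|\nabla f(x_t)\|\ge2\mu\Delta_t$ along the run for some $\mu>0$, and put $C=2\mu\omega$. Then (3) gives

$$
\Delta_{t+1}\le(1-C\eta_t)\Delta_t+2L\eta_t^2 .
$$

We solve this recursion as in Karimi et al. (2016) and FBL.

- For $\eta_t=(2t+1)/(C(t+1)^2)$, it yields $(t+1)^2\Delta_{t+1}\le t^2\Delta_t+8L/C^2$. Hence $\Delta_N\le8L/(C^2N)$.
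- For $\eta_t=c/C$ with $0<c<1$, a geometric series yields $\Delta_N\le(1-c)^N\Delta_0+2Lc/C^2$.

These bounds imply their Theorems 4.3 and D.4.

**Tightness of the step-size term.** Given $\omega\in(0,2]$, let $p=\sqrt{\omega/2}$ and $q=\sqrt{1-p^2}$. In $\mathbb R^2$, take

$$
f^{(l)}(x)=\tfrac L2\big\|x-(0,(-1)^l\eta q)\big\|^2,\qquad x_0=(\eta p,0).
$$

The unit gradients at $x_0$ are $(p,\mp q)$, so $\omega_0=2p^2=\omega$ and $x_1=-x_0$. By symmetry, the run alternates between $x_0$ and $-x_0$. At every step $\omega_t=\omega$ and both gradient norms equal $L\eta$. Letting $N\to\infty$ with $\eta$ fixed shows that the term $L\eta$ in (2) cannot be reduced for any $\omega$.

## Appendix B. Multi-class analysis

FBL's main theorem concerns two classes. Their appendix also states a multi-class extension, Theorem E.2, in which the angle is taken between one gradient and the sum of the other unit gradients. It claims a bound of order $1/(\omega\sqrt N)$, with a constant depending only on $D^{(l)}$, $L$, $c$ and the number of classes. That statement fails for three classes.

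Take unit vectors $a,b\in\mathbb R^2$ with $\langle a,b\rangle=-1/2$, and let $\phi(s)=\sqrt{1+s^2}$. The losses

$$
f^{(0)}(x)=\phi(\langle a,x\rangle),\qquad f^{(1)}(x)=f^{(2)}(x)=\phi(\langle b,x\rangle)
$$

are $1$-Lipschitz and $1$-smooth. Start from the point with $\langle a,x_0\rangle=1$ and $\langle b,x_0\rangle=2\eta N$.

While both inner products are positive, the step is $-\eta(a+2b)$. It leaves $\langle a,x\rangle$ unchanged and lowers $\langle b,x\rangle$ by $3\eta/2$, so both stay positive through time $N$. The three cosines are constantly $-1/2$, $1/2$ and $1/2$, and $D^{(0)}=\sqrt2-1$. Yet $\|\nabla f^{(0)}(x_t)\|=1/\sqrt2$ throughout, however large $N$ is.

FBL's proof does identify a stronger angle condition, which excludes this example, but the condition is absent from their statement.

## Appendix C. Limitations

- The cancellation needs two moves of equal length. We claim no simplification of FBL's baseline analysis of unnormalized GD, their Theorem 4.1.
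- As in the original theorem, $\omega$ depends on the trajectory. The bound gives a rate of $N^{-1/2}$ only when $\omega$ stays bounded away from zero.
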